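# Prescribed-Time Seeking of a Repulsive Source with Bounded Unicycle Velocities: The Exact Turning-Rate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prescribed-time seeker of Todorovski and Krstić brings a unicycle near a repulsive source by letting both velocities grow without bound. We determine what is possible when the turning rate is limited to $\Omega$. The unicycle may reverse, measures only the field value, and knows bounds on the drift and on its initial distance from the source $x^*$. The field is any continuous planar function with connected superlevel sets and no local maximum other than the source. The drift is a radial repulsion of any finite rate plus a term of arbitrary direction and size at most $d+\lambda\|x-x^*\|$. For $d=0$ and exact measurements, arrival exactly at the source by a prescribed time can be guaranteed if and only if $\Omega>\lambda$. A constant turning rate and a smooth bounded forward velocity then suffice. For $d>0$ and $\Omega>\lambda$, the infimum of the radii within which the vehicle can be held is exactly $d/(\Omega-\lambda)$. Position measurements improve neither limit. For $d=0$ they reduce the required speed by at most a factor that depends only on $\lambda/\Omega$. The design is explicit, but its constants are very conservative.

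## 1. Introduction

In source seeking, a vehicle has to find the maximizer of an unknown signal field from the values that it measures along its own path. Neither its position nor the gradient of the field is available. The task is harder when the vehicle is nonholonomic, when a drift pushes it away from the source, and when it must arrive before a deadline.

Todorovski and Krstić [1] treat these three difficulties together. Their prescribed-time (PT) seeker multiplies the forward and angular velocities of a unicycle by a gain that diverges at the deadline $T$, and it reaches a small neighborhood of the source. This paper asks how much actuation the task itself requires.

*1.1. Motivation:* The velocities in [1] grow like $(T-t)^{-2}$, so the vehicle travels infinitely far and turns infinitely often. In [1, Secs. 6.4 and 7] the gain is therefore clipped, and clipping and saturation are studied by simulation. That leaves open whether the divergence belongs to the design or to the problem. One would like to know which drifts a vehicle with a given turning rate can overcome, how close it can stay to the source, and how much it loses by having no position sensor.

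*1.2. Literature review:* Extremum seeking for unicycles was developed with forward velocity tuning in [2] and with angular velocity tuning in [3, 4]. Sliding-mode and hybrid line-search seekers appear in [5, 6]. Recent designs give semiglobal practical convergence in general smooth fields [7], or terminate at a point of small gradient [8]. Global practical convergence of Lie bracket schemes is obtained in [9].

PT control by divergent gains goes back to [10]. Yilmaz, Diagne and Krstić [11] remove the residual error of PT extremum seeking. They obtain local exact convergence with bounded velocity for a fully actuated point mass and a smooth nondegenerate maximum. In [12] they treat wider classes of convex maps, and give an exponentially convergent unicycle seeker for quadratic fields. Bounded inputs and gain limits in PT regulation are studied in [13, 14]. To our knowledge, no published result gives exact PT seeking of a repulsive source by a unicycle with both velocities bounded, or a necessary and sufficient actuator condition for it.

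We use several known ideas. Constant turning with an oscillating forward velocity is the architecture of [2]. Enclosing a maximizer by walls of measured values is the principle behind [15, 16], where the algorithm can query exactly known positions. Escaping a turn-limited pursuer by moving sideways is classical in pursuit games with full information [17, 18], and our converse results rest on it.

*1.3. Contribution:* We consider a unicycle that can reverse, turns at a rate of at most $\Omega$, and starts within a known distance $R$ of the source of a continuous single-peaked field. The drift has a radial part of rate at most $\rho$ and an arbitrary part of size at most $d+\lambda\|x-x^*\|$. These bounds are known. We prove the following.

1. For $d=0$ and exact measurements, exact arrival by time $T$ can be guaranteed if and only if $\Omega>\lambda$. The threshold does not depend on $T$, $R$ or $\rho$. In particular, a radial repulsion of any rate can be overcome at any positive turning rate.
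2. For $\Omega>\lambda$, every radius above $d/(\Omega-\lambda)$ can be held from time $T$ on, even with sufficiently small measurement noise. No radius below it can be guaranteed.
3. In the setting of item 1 with $\Omega>\lambda$, the least sufficient speed is of order $Rp(1+p/\Omega)$, where $p=1/T+\rho+\lambda$. The implied constants depend only on $\lambda/\Omega$.

The lower bounds apply even to a vehicle that knows its position, the source and the drift. They are short. The main work is to attain them from field values alone, with no smoothness, convexity or conditioning of the field.

*1.4. Organization and notation:* Section 2 collects two preliminary facts, and Section 3 states the problem. The seeker is designed in Section 4 and analyzed in Section 5. Section 6 discusses its assumptions and limitations. We write $\|\cdot\|$ for the Euclidean norm, $e(\theta)=[\cos\theta,\sin\theta]^\top$ and $n(\theta)=[-\sin\theta,\cos\theta]^\top$. Local maximizers need not be strict. The initial time is $0$.

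## 2. Preliminaries

*2.1. Single-peaked fields:*

**Definition 1.** A continuous $F:\mathbb R^2\to\mathbb R$ is *single-peaked with source $x^*$* if $x^*$ is a global maximizer, there is no other local maximizer, and every set $\{F>v\}$ is connected.

The sets $\{F>v\}$ are then open and connected, hence path-connected. They may be arbitrarily thin and winding.

**Lemma 1.** *Let $F$ be continuous, let $x^*$ be its only local maximizer, and let $\{F>v\}$ be bounded for every $v>\inf F$. Then $F$ is single-peaked.*

**Proof.** Let $v>\inf F$ and let $W$ be a component of $\{F>v\}$. Since $W$ is bounded and $F=v$ on $\partial W$, the maximum of $F$ over $\overline W$ is attained in $W$. That point is a local maximizer, so it is $x^*$. Thus there is at most one component, and $x^*$ is a global maximizer. For $v\le\inf F$, the set $\{F>v\}$ is the plane or a nested union of the preceding sets. Q.E.D.

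For a single-peaked field and $0<h\le\ell$, define

$$\Delta_F(h,\ell)=\min_{h\le\|z-x^*\|\le\ell}\Big(\max_{\|q-z\|\le h}F(q)-F(z)\Big).\tag{1}$$

The expression in parentheses is continuous in $z$. It is positive because $z$ is not a local maximizer. Hence $\Delta_F(h,\ell)>0$. This number will determine the tolerable noise, and it is not used by the seeker.

*2.2. Crossing of planar paths:*

**Lemma 2 ([19]).** *In a closed rectangle, every continuous path joining the left and right sides meets every continuous path joining the top and bottom sides.*

By a linear change of coordinates, the same holds in a parallelogram.

## 3. Problem Statement

Consider the unicycle

$$\dot x=f(t,x,\theta)+u_1e(\theta),\qquad \dot\theta=u_2,\qquad y=F(x)+\eta(t).\tag{2}$$

The measurement error $\eta$ is continuous, and $\eta\equiv0$ unless stated otherwise. An input is *admissible* if it is measurable, $u_1$ is locally integrable, and $|u_2|\le\Omega$, where $\Omega>0$. The velocity $u_1$ may have either sign.

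**Assumption 1.** The field $F$ is single-peaked with source $x^*$.

**Assumption 2.** The drift $f$ is measurable in $t$ and continuous in $(x,\theta)$. At every $(t,x,\theta)$ it can be written as

$$f=\tilde\rho\,(x-x^*)+w,\qquad |\tilde\rho|\le\rho,\qquad \|w\|\le d+\lambda\|x-x^*\|,\tag{3}$$

where $\tilde\rho$ is a scalar and $\rho,\lambda,d\ge0$ are constants.

**Assumption 3.** The initial position satisfies $\|x(0)-x^*\|\le R$, where $R>0$.

A *seeker* is a deterministic causal rule that produces admissible inputs from $y$. It may use the deadline $T>0$ and the numbers $\Omega,R,\rho,\lambda,d$. It has no access to $x$, $\theta$, $x^*$, $F$ or $f$. Its guarantees must hold for all Carathéodory solutions under Assumptions 1–3. The objective is $\|x(t)-x^*\|\le r$ for all $t\ge T$, with $r$ as small as possible.

The analysis uses the longitudinal and lateral offsets $a=e(\theta)^\top(x-x^*)$ and $b=n(\theta)^\top(x-x^*)$. They obey

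$$\dot a=u_1+u_2b+e(\theta)^\top f,\qquad \dot b=-u_2a+n(\theta)^\top f.\tag{4}$$

## 4. PT Source Seeking Design

Suppose that the vehicle waits near $a=\pm\ell$ while turning at rate $\Omega$. By (4), its axis moves across the source at a speed of about $\Omega\ell$, of which $w$ can cancel at most about $d+\lambda\ell$. Brief runs along the axis then sample the field on a family of nearly parallel curves. We call such a family a sweep.

The direction of a sweep is known. Its progress is uncertain by a factor that diverges as $\lambda\to\Omega$, so dead reckoning cannot bring the vehicle back to the best point that it has seen. Waiting for the best value to recur also fails, because that value may belong to a narrow spike that is never met again.

We use instead a value of fixed *rank*. Two sweeps determine this value, and two more search for it. Its superlevel set will be small enough to locate the source and large enough to be found again.

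*4.1. Parameters:* Fix $r\ge0$ and $\gamma\in[0,1)$ such that

$$d+\lambda\ell\le\gamma\Omega\ell\quad\text{for all }\ell\ge r.\tag{5}$$

If $\Omega>\lambda$, such a $\gamma$ exists for every $r>d/(\Omega-\lambda)$, and also for $r=0$ when $d=0$. Let $G\ge9$ be the least integer with $8/(G-1)\le1-\gamma$, and set

$$g=\frac2{G-1},\qquad c=G^{-5},\qquad K=100\,G^7,\qquad \sigma=\frac1{6000\,G^{17}}.\tag{6}$$

Then $\gamma\le1-4g$ and $6c<g\le1/4$. For each $G$, fix a $1$-periodic $C^\infty$ function $\chi$ that vanishes near the integers and satisfies

$$|\chi|\le1-g,\qquad \int_0^1\chi\ge1-2g,\qquad \min\chi\le-\tfrac12.\tag{7}$$

Such a function is obtained by taking the value $1-g$ on all but a small part of the period. By (7), $\chi$ takes both values $\pm1/2$. Fix also a $C^\infty$ function $\psi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

*4.2. One stage:* A stage has a length scale $\ell$ and a time scale $\tau$. Let $s$ be the time since its start, divided by $\tau$. The inputs are

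$$u_1=\frac\ell\tau\,\alpha'(s),\qquad u_2=\Omega.\tag{8}$$

A *pass* is an interval $[i\sigma,(i+1)\sigma]$ with integer $i\ge0$, and its *score* is the maximum of $y$ on it. For $j=0,\dots,4$, *sweep* $j$ is given by

$$\alpha(s)=(-1)^j\chi(s/\sigma),\qquad s\in I_j:=\big[c(G^j-1),\,c(G^{j+1}-1)\big].\tag{9}$$

Each sweep consists of more than $K$ whole passes, and the last sweep ends at $s=1-c$. The stage proceeds as follows.

1. Run sweeps $0$, $1$ and $2$. Let $m$ be the $K$-th largest score in sweeps $1$ and $2$ together, counted with multiplicity.
2. Run sweeps $3$ and $4$ until the first time $s^\sharp$ in them at which $y\ge m$. Complete the current pass, which ends at a time $s_e$.
3. Apply $\alpha(s)=\alpha(s^\sharp)\psi((s-s_e)/\sigma)$ on $[s_e,s_e+\sigma]$, and end the stage.

If $s^\sharp$ does not exist, the stage ends with sweep $4$. In every case it lasts between $c\tau$ and $\tau$. The input $u_1$ is smooth and vanishes near both ends of the stage.

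*4.3. The schedule:* Stages $k=0,1,\dots$ follow one another without pause. Set

$$T_1=\min\Big\{T,\frac{2c}{\Omega+\rho}\Big\},\quad \ell_0=\max\Big\{r,\frac{2R}{c\,\Omega T_1}\Big\},\quad \ell_k=2^{-k}\ell_0,\quad \tau_k=\frac{T_1}{(k+1)(k+2)}.\tag{10}$$

The sums $\sum_{i<k}\tau_i=T_1k/(k+1)$ are the images of equally spaced times under the time contraction used in [1].

If $r=0$, the stages accumulate at a time $t_\infty\le T$, and we set $u_1=0$ afterwards. If $r>0$, let $k_*$ be the first index with $2^{-k}\ell_0\le r$, and use $(\ell_k,\tau_k)=(r,\tau_{k_*})$ for all $k\ge k_*$. We call this rule the *Sweep Seeker*.

## 5. PT Convergence Analysis

Throughout, $p=1/T+\rho+\lambda$.

**Theorem 1 (PT seeking under vanishing drift).** *Let $d=0$ and $\eta\equiv0$.*

*i. Let $\lambda\le\gamma\Omega$ with $\gamma<1$. Under Assumptions 1–3, the Sweep Seeker with $r=0$ achieves $x(t)=x^*$ for all $t\ge T$. Its angular velocity is the constant $\Omega$. Its forward velocity is $C^\infty$ and vanishes for $t\ge T$. For $0\le t<T$,*

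$$\|x(t)-x^*\|\le CR\Big(1+\frac p\Omega\Big)2^{-t/(T-t)},\qquad |u_1(t)|\le CR\,\frac{(p+\Omega)^2}{\Omega},\tag{11}$$

*where $C$ depends only on $\gamma$.*

*ii. Let $\lambda\ge\Omega$. There are a drift and an initial state satisfying Assumptions 2 and 3 for which every admissible input gives $\|x(t)-x^*\|\ge R$ for all $t\ge0$.*

**Theorem 2 (PT seeking under nonvanishing drift and noise).** *Let $\Omega>\lambda$ and $r^*=d/(\Omega-\lambda)$.*

*i. Let $r>r^*$, and let Assumptions 1–3 hold. There is $\bar\eta>0$, depending only on $F$ and the design parameters, such that the Sweep Seeker achieves $\|x(t)-x^*\|\le r$ for all $t\ge T$ whenever $|\eta|\le\bar\eta$. Moreover, $u_2\equiv\Omega$, and $u_1$ and each of its derivatives are bounded.*

*ii. There is a drift satisfying Assumption 2 for which every initial state and every admissible input give $\limsup_{t\to\infty}\|x(t)-x^*\|\ge r^*$.*

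**Theorem 3 (Least forward speed).** *Let $d=0$, $\eta\equiv0$ and $\lambda\le\gamma\Omega$ with $\gamma<1$. Let $V^*$ be the infimum of all $V$ such that some seeker guarantees $|u_1|\le V$ and $x(T)=x^*$ under Assumptions 1–3. Then*

$$\tfrac16\,Rp\Big(1+\frac p\Omega\Big)\le V^*\le C'Rp\Big(1+\frac p\Omega\Big),\tag{12}$$

*where $C'$ depends only on $\gamma$. The lower bound also holds for controllers that know $x$, $\theta$, $x^*$ and $f$.*

The drift used for Theorems 1.ii and 2.ii is a side slip, which depends on the heading. The next result shows that, for short deadlines, the threshold cannot be lowered even for the time-invariant gradient drifts of [1].

**Proposition 1 (Obstruction by a gradient drift).** *Let $0<\Omega<\lambda$. There are $T_0>0$, an initial state at distance $R$ from $x^*$, and a single-peaked $F\in C^\infty$ with the following properties. The functions $F(x^*)-F(x)$ and $\|\nabla F(x)\|^2$ lie between positive multiples of $\|x-x^*\|^2$, and $\|\nabla F(x)\|\le\lambda\|x-x^*\|$. Under the drift $f=-\nabla F$, every admissible input gives $\|x(t)-x^*\|\ge R/2$ on $[0,T_0]$.*

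The positive statements follow from one estimate.

**Lemma 3 (One stage).** *Let Assumptions 1 and 2 hold. Suppose that*

$$(\Omega+\rho)\tau\le c,\qquad d+\lambda\ell\le(1-4g)\Omega\ell,\qquad |\eta|\le\bar\eta<\tfrac12\Delta_F(\sigma\Omega\tau\ell,\ell).\tag{13}$$

*If $|a|\le c\ell$ and $|b|\le c\,\Omega\tau\ell$ at the start of a stage, then $\|x-x^*\|<\ell$ throughout the stage. At its end, $|a|\le c\ell/6$ and $|b|\le c\,\Omega\tau\ell/6$.*

In all proofs we place the origin at $x^*$.

**Proof of Lemma 3.** There are six steps. We regard all signals as functions of $s$. A set *meets* a pass if it contains $x(s)$ for some $s$ in that pass.

**Step 1.** *Scaling and containment:* Put $\varphi=\Omega\tau\le c$, $A=a/\ell$ and $B=b/(\varphi\ell)$. Then $|A(0)|,|B(0)|\le c$. As long as $\|x\|\le\ell$ and $|B|\le3$, equations (3), (4), (8) and (13) give

$$|A'-\alpha'|\le(2\Omega+\rho)\tau\le2c,\qquad |B'+A|\le\rho\tau|B|+1-4g\le1-4g+3c.\tag{14}$$

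Since $\alpha(0)=0$, $|\alpha|\le1-g$ and $s\le1$, it follows that

$$|A-\alpha|\le3c,\qquad |B'|\le2,\qquad |B(s)|\le c+2s.\tag{15}$$

Hence $|B|<3$ and $\|x\|\le|a|+|b|\le(1-g+6c)\ell<\ell$. By continuity, these bounds hold during the whole stage.

**Step 2.** *Each sweep carries the axis across the source:* Let $B_j=(-1)^{j+1}B$. By (7), (14) and (15), the increase of $B_j$ over a pass of sweep $j$ is at least

$$\sigma\big[(1-2g-3c)-(1-4g+3c)\big]\ge g\sigma.$$

At the start of sweep $j$, (15) gives $|B|\le2cG^j-c$. The sweep has length $2cG^j/g$. If it is completed, then $B_j\ge c$ at its end.

Since $B_j=-B_{j-1}$, the function $B_j$ goes from at most $-c$ to at least $c$ during each completed sweep $j\ge1$. Choose $s_j\in I_j$ with $B(s_j)=0$. By (15), $s_j$ is at least $c/2$ away from both ends of $I_j$.

For $s\in I_j$, the interval between $s$ and $s_j$ consists of whole passes and a remainder of length at most $2\sigma$. Therefore

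$$\operatorname{sgn}(s-s_j)B_j(s)\ge g|s-s_j|-5\sigma,\qquad |B(s)|\le2|s-s_j|.\tag{16}$$

**Step 3.** *Coordinates adapted to two sweeps:* Write $n_s=n(\theta(0)+\varphi s)$ and $e_s=e(\theta(0)+\varphi s)$. Define a norm and linear functionals by

$$N(q)=\max\Big\{\frac{\|q\|}\ell,\ \max_{0\le s\le1}\frac{|n_s^\top q|}{\varphi\ell}\Big\},\qquad L_j(q)=(-1)^{j+1}\frac{n_{s_j}^\top q}{\varphi\ell}.$$

Then $N(q)\le\|q\|/(\varphi\ell)$ and $|A(s)|,|B(s)|\le N(x(s))$. From $\|n_s-n_{s_j}\|\le\varphi|s-s_j|$ we get

$$|L_j(x(s))-B_j(s)|\le|s-s_j|\,\|x(s)\|/\ell.\tag{17}$$

Let $i\ne j$ be completed sweeps with $i,j\ge1$, so that $|s_i-s_j|\ge c$. We have the identity

$$\sin\big(\varphi(s_j-s_i)\big)\,q=(n_{s_i}^\top q)\,e_{s_j}-(n_{s_j}^\top q)\,e_{s_i},$$

and $\sin z\ge0.9z$ on $[0,c]$. Thus $\|q\|/\ell\le(|L_i(q)|+|L_j(q)|)/(0.9c)$. Also $|n_s^\top q|/(\varphi\ell)\le|L_i(q)|+\|q\|/\ell$. Together these give

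$$N(q)\le\frac3c\max\{|L_i(q)|,|L_j(q)|\}.\tag{18}$$

**Step 4.** *A path leaving the source meets many passes:* For integers $1\le\nu\le K$, let $\mu_\nu=9(\nu+5G)\sigma/c$. By (6),

$$\mu_1\le46\,G^6\sigma,\qquad \mu_K+5\sigma\le906\,G^{12}\sigma<c/6.\tag{19}$$

*Claim. Let $\{i,j\}$ be $\{1,2\}$ or $\{3,4\}$, and suppose that both sweeps are completed. Every continuous path from $0$ to a point $q$ with $N(q)>\mu_\nu$ meets at least $\nu$ passes of these sweeps.*

To prove the claim, let $M=c\mu_\nu/3=3(\nu+5G)\sigma$. By (19), $M\le c/10$. Consider the parallelogram $Q=\{|L_i|\le M,\ |L_j|\le M\}$. By (18), $N\le\mu_\nu$ on $Q$, so the path leaves $Q$. Stop it when it first reaches $\partial Q$. After exchanging $i$ and $j$ if necessary, it ends on a side $\epsilon L_i=M$ with $\epsilon\in\{-1,1\}$.

The interval

$$J=\{s:\ 10\sigma/g<\epsilon(s-s_i)<M/3\}$$

lies in $I_i$ because $M/3<c/2$. Since $10/g=5G-5$, its length is $(\nu+5)\sigma$, so it contains at least $\nu$ passes. Fix one of them. On this pass, (16) and (17) give $|B|<M$ and $|L_i(x(s))|\le3|s-s_i|<M$.

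For the other coordinate, $x=ae_s+bn_s$ yields

$$(-1)^{j+1}L_j(x(s))=A(s)\,\frac{\sin\big(\varphi(s-s_j)\big)}\varphi+B(s)\cos\big(\varphi(s-s_j)\big).\tag{20}$$

On $I_i$, the difference $s-s_j$ has constant sign and modulus at least $c/2$. The pass contains times with $\alpha=1/2$ and with $\alpha=-1/2$. At these times $A$ has opposite signs and modulus at least $0.45$, by (15). The first term in (20) then has modulus greater than $c/5\ge2M$. Hence $L_j(x(s))$ takes values above $M$ and below $-M$ on the pass.

The pass therefore contains an arc $\Gamma\subset Q$ joining the sides $L_j=\pm M$. On $\Gamma$ we have $\|x\|/\ell\le\mu_\nu\le g/2$. By (16), (17) and the definition of $J$,

$$\epsilon L_i(x(s))\ge\tfrac g2|s-s_i|-5\sigma>0\quad\text{on }\Gamma.$$

Extend the stopped path backwards by the segment $\{L_j=0,\ -M\le\epsilon L_i\le0\}$. The extended path joins the sides $L_i=\pm M$, so it meets $\Gamma$ by Lemma 2. The added segment does not meet $\Gamma$. Thus the original path does, which proves the claim.

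**Step 5.** *The level $m$ is reached only near the source:* Let $S=\{F>m+\bar\eta\}$. If $S$ is nonempty, it is path-connected and contains $0$. Every pass that it meets has a score greater than $m$. At most $K-1$ passes of sweeps $1$ and $2$ have such a score. The claim with $\nu=K$ gives $N\le\mu_K$ on $S$.

Call $s$ a *hit* if $y(s)\ge m$. At a hit, $F(x(s))\ge m-\bar\eta$. If $N(x(s))>\sigma$, then $\|x(s)\|>\sigma\varphi\ell$. By (1) and (13), some $q$ within distance $\sigma\varphi\ell$ of $x(s)$ then satisfies $F(q)>m+\bar\eta$. Thus, at every hit,

$$N(x(s))\le\sigma\quad\text{or}\quad N(x(s)-q)\le\sigma\ \text{ for some }q\in S.\tag{21}$$

In particular, every hit satisfies

$$N(x(s))\le\mu_K+\sigma.\tag{22}$$

**Step 6.** *The level $m$ is reached again:* Suppose that $s\in I_j$ with $j\in\{1,2\}$, and that $N(x(s))\le\mu_1+\sigma$. By (16) and (19),

$$g|s-s_j|\le\mu_1+6\sigma\le47\,G^6\sigma.$$

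As $1/g<G/2$, all such times lie in two intervals of length $47G^7\sigma$. These intervals intersect at most $94G^7+4<K$ passes.

On the other hand, at least $K$ passes of sweeps $1$ and $2$ contain a hit. Hence some hit has $N(x(s))>\mu_1+\sigma$. By (21), there is $q\in S$ with $N(q)>\mu_1$.

If sweeps $3$ and $4$ contained no hit, both would be completed. By the claim with $\nu=1$, a path in $S$ from $0$ to $q$ would meet one of their passes. That pass would contain a hit, a contradiction. So $s^\sharp$ exists.

The stage ends at most $2\sigma$ after $s^\sharp$, with $\alpha$ restored to $\alpha(s^\sharp)$. By (14) and (15), the final values of $A$ and $B$ differ from those at $s^\sharp$ by at most $4\sigma$. By (19) and (22), their moduli are at most $\mu_K+5\sigma<c/6$. Q.E.D.

**Proof of Theorems 1.i and 2.i.** The input on each pass is fixed when the pass begins, and the drift grows at most linearly. So solutions exist through every stage.

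By (5) and (10), every stage satisfies the first two conditions in (13). For Theorem 1, the third holds with $\bar\eta=0$. For Theorem 2, only finitely many pairs $(\ell_k,\tau_k)$ occur, so it holds with one $\bar\eta>0$.

Initially $|a|,|b|\le R\le c\,\Omega\tau_0\ell_0\le c\ell_0$. Moreover, $\ell_{k+1}\ge\ell_k/2$ and $\tau_{k+1}\ge\tau_k/3$. The conclusion of Lemma 3 for stage $k$ therefore implies its hypothesis for stage $k+1$. By induction, $\|x\|<\ell_k$ during stage $k$. By (8), we also have there

$$|u_1^{(j)}|\le C_j\,\ell_k\,\tau_k^{-j-1},\qquad j=0,1,\dots,\tag{23}$$

where $C_j$ depends only on $j$ and $G$.

Let $r>0$. Stage $k_*$ starts before $T$, and it and all later stages last at least $c\tau_{k_*}$. These stages cover $[T,\infty)$ and have $\ell_k=r$. Together with (23), this proves Theorem 2.i.

Let $r=0$. Then $x(t)\to0$ as $t\to t_\infty\le T$. For every $j$, the right side of (23) tends to zero as $k\to\infty$. Hence the extension of $u_1$ by zero is $C^\infty$. After $t_\infty$ we have $\|\dot x\|\le(\rho+\lambda)\|x\|$, so $x$ remains at $0$ by Gronwall's inequality.

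If $t$ lies in stage $k$, then $t\le T(k+1)/(k+2)$, that is, $k+1\ge t/(T-t)$. Also $1/T_1\le(p+\Omega)/(2c)$, and $\ell_k/\tau_k\le3\ell_0/T_1$. With (10) and (23), these estimates give (11). Q.E.D.

**Proof of Theorems 1.ii and 2.ii.** Take $f=(d+\lambda\|x\|)\,n(\theta)$. For every admissible input, (4) gives

$$\dot b\ge d-(\Omega-\lambda)\|x\|.\tag{24}$$

If $\lambda\ge\Omega$ and $x(0)=R\,n(\theta(0))$, then $\|x(t)\|\ge b(t)\ge R$.

Now let $\Omega>\lambda$ and suppose that $\limsup\|x\|<r^*$. By (24), $\dot b$ eventually exceeds a positive constant. Then $b\to\infty$, which contradicts $|b|\le\|x\|$. Q.E.D.

**Proof of Theorem 3.** For the upper bound, run the Sweep Seeker at the turning rate $\Omega'=\min\{\Omega,2p\}$. Since $\lambda\le\max\{\gamma,1/2\}\,\Omega'$, Theorem 1.i applies. It gives

$$|u_1|\le9CRp^2/\Omega'\le9CRp(1+p/\Omega).$$

For the lower bound, take $f=(\rho+\lambda)x$ and $x(0)=R\,n(\theta(0))$. If $x(T)=0$, then

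$$x(0)=-\int_0^T\exp\big(-(\rho+\lambda)t\big)\,u_1(t)\,e(\theta(t))\,dt.$$

On $[0,T]$ we have $|n(\theta(0))^\top e(\theta(t))|\le\min\{1,\Omega t\}$ and $\exp(-(\rho+\lambda)t)\le3\exp(-pt)$. If $|u_1|\le V$, it follows that

$$R\le3V\int_0^\infty\exp(-pt)\min\{1,\Omega t\}\,dt\le3V\min\{1/p,\ \Omega/p^2\}.$$

This implies the first inequality in (12), however the input is generated. Q.E.D.

**Proof of Proposition 1.** Let $\varepsilon=(\lambda-\Omega)/2$, and use polar coordinates $(z,\vartheta)$ for $x$. For a sufficiently small $\beta\in(0,\pi/8)$, there is a smooth $2\pi$-periodic $H$ with $|H|\le\varepsilon/4$, $|H'|\le\Omega$ and

$$H'=\Omega\ \text{ for }|\vartheta|\le2\beta,\qquad H'=-\Omega\ \text{ for }|\vartheta-\pi|\le2\beta.$$

Choose a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[R/4,\infty)$, and satisfies $|z\zeta'(z)|\le1$. Set $F=-z^2\big(\varepsilon/2+\zeta(z)H(\vartheta)\big)$. Then

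$$-\nabla F=z\big[(\varepsilon+2\zeta H+z\zeta'H)\,e(\vartheta)+\zeta H'\,n(\vartheta)\big].$$

The coefficient of $e(\vartheta)$ in the bracket lies in $[\varepsilon/4,7\varepsilon/4]$. This gives the stated bounds on $F$ and $\nabla F$, and Lemma 1 shows that $F$ is single-peaked.

Start from $\theta(0)=0$ and $x(0)=[0,R]^\top$, and let $T_0=\min\{\beta/\Omega,\ \sin\beta/(4\lambda)\}$. Consider a time $t\le T_0$ at which $b\ge R/2$. Then $|\theta|\le\beta$ and $\zeta=1$.

If $b\le z\sin\beta$, then $\vartheta$ is within $2\beta$ of $0$ or of $\pi$, and $H'=\Omega\operatorname{sgn}a$. Since $n(\theta)^\top e(\vartheta)=b/z$ and $n(\theta)^\top n(\vartheta)=a/z$, we get $\dot b\ge-u_2a+\Omega|a|\ge0$. Otherwise, $\dot b\ge-2\lambda z\ge-2\lambda b/\sin\beta$.

In both cases $\dot b\ge-2\lambda b/\sin\beta$. By continuity, $b\ge R\exp(-1/2)>R/2$ on $[0,T_0]$. Q.E.D.

## 6. Discussion on PT Source Seeking with Bounded Velocities

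*6.1. Vanishing drift term:* The fields in [1, Assumption 2] are $C^2$, tend to $-\infty$ at infinity, and satisfy

$$b_1\|x-x^*\|^{2\kappa-1}\le\|\nabla F(x)\|\le b_2\|x-x^*\|^{2\kappa-1}$$

for some $\kappa\in\mathbb N$ and $b_1,b_2>0$. They are single-peaked by Lemma 1. So are signals that decay to zero, such as Gaussians.

For the drift $f=E\nabla F$, practical convergence is proved in [1] when $\kappa=1$. Theorem 1.i gives exact convergence for every $\kappa$, provided that $\kappa$ and an upper bound on $\|E\|b_2$ are known. Indeed, its proof uses (3) only within distance $\ell_0$ of the source. Take $\rho=0$, $\gamma=1/2$ and $\Omega\ge1/T$. Then (10) gives $\ell_0=R/c^2$, which does not depend on $\Omega$. It suffices to choose

$$\lambda\ge\|E\|\,b_2\,\ell_0^{2\kappa-2},\qquad \Omega=\max\{1/T,\,2\lambda\}.$$

*6.2. Nonvanishing drift term:* For $\|f\|\le d$, [1, Prop. 1] proves convergence of an averaged model with unbounded gain. Once the turning rate is clipped at $\Omega$, Theorem 2 shows that the best sustained accuracy against drifts of this size is $d/\Omega$, whatever the forward speed. The same radius applies to a source that carries its field along at speed at most $d$, since this motion is a drift in the frame of the source.

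*6.3. Prior information and reverse motion:* If the peak value is known, no bound on the initial distance or on the repulsion is needed.

**Corollary 1.** *Let $d=0$ and $\eta\equiv0$. There is a seeker with $u_2\equiv\Omega$ that uses only $T$, $\Omega$ and $F(x^*)$ and has the following property. For every single-peaked field, every initial state, and every drift satisfying Assumption 2 with some $\rho$ and some $\lambda<\Omega$, it achieves $x(t)=x^*$ for all $t\ge T$. Along each solution, $u_1$ is smooth and bounded.*

**Proof.** Let $t_j=T(1-2^{-j})$ for $j\ge0$. If $y(t_j)=F(x^*)$, the vehicle is at the source, and we set $u_1=0$ from then on. Otherwise, run the Sweep Seeker on $[t_j,t_{j+1}]$ with $r=0$ and the trial bounds

$$\rho_j=j,\qquad \lambda_j=\frac{j\,\Omega}{j+1},\qquad R_j=(j+1)\Big(1+\int_0^{t_j}|u_1|\,dt\Big).$$

By (23), each trial has a smooth bounded input even if these bounds are wrong. Gronwall's inequality gives

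$$\|x(t_j)\|\le\exp\big((\rho+\lambda)T\big)\Big(\|x(0)\|+\int_0^{t_j}|u_1|\,dt\Big).$$

So the trial bounds are valid for all large $j$. By Theorem 1.i, the procedure stops at the source after finitely many trials. Q.E.D.

Without the peak value, Assumption 3 cannot be dropped when $\lambda>0$. The ability to reverse is also necessary.

**Proposition 2.** *Let $d=0$ and $\eta\equiv0$.*

*i. If $\lambda>0$, no seeker guarantees $x(T)=x^*$ under Assumptions 1 and 2 alone while keeping $u_1$ bounded along each solution.*

*ii. No seeker with $u_1\ge0$ guarantees $x(T)=x^*$ under Assumptions 1 and 3, even for $f\equiv0$.*

**Proof.** *i.* Run such a seeker with $F=-\|x\|^2$ and $f=0$. On $[0,T]$, the input $u_1$ is bounded and $y\le0$ is Lipschitz. For $D\ge1$, define

$$\tilde F(x)=D^2-\|x\|^2,\quad \tilde x(t)=\sqrt{D^2-y(t)}\;e(0),\quad \tilde f(t,x)=\frac{\|x\|}{\|\tilde x(t)\|}\big(\dot{\tilde x}(t)-u_1(t)e(\theta(t))\big),$$

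and put $\tilde f=0$ after $T$. The last factor in $\tilde f$ is bounded uniformly in $D$, and $\|\tilde x\|\ge D$. So $\|\tilde f\|\le\lambda\|x\|$ for large $D$. Under the same inputs, $\tilde x$ solves (2) with the drift $\tilde f$, and $\tilde F(\tilde x)=y$. It is therefore a closed-loop solution, but $\tilde x(T)\ne0$.

*ii.* Run such a seeker with $F=-\|x\|$ and $\|x(0)\|<R$, so that $x(T)=0$. Let $Z=\{t\in[0,T]:x(t)=0\}$. Between two points of $Z$ less than $1/\Omega$ apart, the heading changes by less than one radian. Since $u_1\ge0$, the vehicle must be at rest between them. Thus $Z$ is a finite union of closed intervals, some of which may be points.

Within time $\delta/\Omega$ of $Z$, the position lies in a double cone of half-angle $\delta$ about the heading at an endpoint of one of these intervals. For small $\delta$, these finitely many cones miss an open set of directions. The rest of the path is bounded away from $0$. In polar coordinates, the path on $[0,T]$ therefore misses a sector $\{0<z<2\varepsilon,\ |\vartheta-\vartheta_0|<\beta\}$, where we may take $\varepsilon<R-\|x(0)\|$.

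Let $\tilde F=F$ outside this sector. Inside it, set

$$\tilde F=-z+2\min\{z,\,2\varepsilon-z\}\big(1-|\vartheta-\vartheta_0|/\beta\big).$$

This field is continuous. Inside the sector it increases towards the axis $\vartheta=\vartheta_0$. Along the axis, including the origin, it increases towards $z=\varepsilon$. At all other points it increases towards the origin. Its only local maximizer is thus $\varepsilon e(\vartheta_0)$, and it is single-peaked by Lemma 1. The same trajectory is a closed-loop solution for $\tilde F$ on $[0,T]$, and it misses the new source. Q.E.D.

*6.4. Feasibility:* The Sweep Seeker turns through the angle $\Omega T$ before the deadline, and its angular acceleration is zero. Its forward acceleration is bounded. It uses the measurements only through comparisons, so a continuous, strictly increasing distortion of the sensor does not change its motion.

The constants in (6), however, were chosen for a short proof that covers every single-peaked field up to the threshold. Already $1/\sigma>10^{20}$, and $C$ and $C'$ are correspondingly large. The theorems identify the limits of the problem and do not supply a practical tuning.

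Exact arrival also needs exact measurements and infinitely many stages. Under noise, the applicable result is Theorem 2.i, whose tolerance depends on the field. Finally, the first bound in (11) is proportional to the prior radius $R$ and not to the actual initial error. It is a convergence estimate and does not assert Lyapunov stability.

## 7. Conclusion

For a reversible unicycle in a single-peaked field, with known bounds on the initial distance and the drift, PT source seeking does not require divergent velocities. With vanishing drift and exact measurements, exact arrival can be guaranteed precisely when $\Omega>\lambda$. With a persistent drift and $\Omega>\lambda$, the limiting radius is $d/(\Omega-\lambda)$. Both limits are the same as for a fully informed vehicle. It remains open whether the threshold can be approached with moderate constants, and how fast the least speed must grow as $\lambda\to\Omega$.
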